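\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Adv}{\mathrm{AdvLoss}}
\newcommand{\Std}{\mathrm{StdLoss}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\exc}{\mathrm{exc}}

\title{Robustness Is at Odds With Simplicity\\ Even When the Data Is Simple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known tasks on which robust classifiers must be far larger than standard ones
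have a hard object planted in their data: a random function, a pseudorandom string,
or a long codeword. We ask whether this is necessary. We study \emph{block tasks},
in which each class is a product of independent blocks of constantly many coordinates.
For such tasks, a sum of local scores is optimal on clean data and under every
coordinatewise random noise. Against an $\ell_\infty$ adversary, we show:
\begin{enumerate}
\item Block tasks are as hard as any efficiently samplable task with separated classes.
Beating random guessing on them is as hard as separating an arbitrary pair of disjoint
$\mathsf{NP}$ sets \emph{in the worst case}, although a classifier with negligible
adversarial loss exists.
\item If one-way permutations exist, there are block tasks on which
\emph{every polynomial-size classifier} obeys the tradeoff
$\text{(standard loss)}+\text{(adversarial loss)}\ge 1-o(1)$,
while an unrestricted classifier makes both losses negligible.
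\item This hardness sets in at exactly one third of the attainable radius, and the tradeoff
at exactly two thirds. Below these points, a weighted vote of local features avoids them.
\end{enumerate}
So the complexity of robust classification need not come from the data.
The adversary can supply all of it.
\end{abstract}

\section{Introduction}

One explanation for adversarial examples is that robust classifiers exist but are more
complex than the ones we use. Nakkiran \cite{nakkiran} supported this hypothesis with two
examples. In his Construction 1, the coordinates are independent given the label.
Linear classifiers are then accurate but fragile, and they face a tradeoff between
accuracy and robustness. However, both problems vanish once the input is rounded.
In his Construction 2, no efficient pre-processing helps, because the label is the value
of an average-case hard function. As he points out, one does not expect to meet such a
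distribution in natural data.

Structurally, the two examples are close. Given the label, the input of Construction 2
would consist of independent pairs of coordinates, were it not for the single global
condition that the hard function take the right value. We ask what is left when there is
no global condition at all. Call a task a \emph{block task} if, within each class, the
coordinates split into independent blocks of constant size. The blocks may depend on the
class, as in a Bayesian multinet \cite{gh}. For instance, one class of images might be
made of independent horizontal strokes, and the other of independent vertical strokes.

\begin{center}
\emph{Q1. Can a block task have a robust classifier, but no efficient one?}

\medskip

\emph{Q2. Can it force a tradeoff between accuracy and robustness on all efficient classifiers?}
\end{center}

There are good reasons to expect two negative answers. The log-likelihood ratio of a block
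task is a sum of one term per block. This remains true after any noise that acts
independently on the coordinates, so no such noise makes the task hard. It is also easy to
test whether a point is close to the support of a class. In fact, whenever zero adversarial
loss is possible, this test attains it.

\medskip
{\bf Contributions.}
Under standard complexity assumptions, both answers are positive. We construct block tasks
on which a linear classifier has zero standard loss, an unrestricted classifier has
adversarial loss $\exp(-n^{\Omega(1)})$, and no polynomial-size circuit has adversarial
loss noticeably below $1/2$.

Our first construction (Theorem~\ref{thm:A}) needs only a worst-case assumption, such as
$\mathsf{NP}\cap\mathsf{coNP}\not\subseteq\mathsf{P/poly}$. It is also universal
(Corollary~\ref{cor}):
\begin{center}
\emph{if any efficiently samplable task with separated classes needs a complex robust
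classifier,\\ then so does a block task.}
\end{center}

Our second construction (Theorem~\ref{thm:B}) starts from a function in $\mathsf{NP}$ that is
hard on average. It tolerates every radius $\eps<3$, and its small circuits satisfy
$$
\boxed{\ \Adv_1(f)\ \ge\ \tfrac12-o(1)
\qquad\text{and}\qquad
\Std(f)+\Adv_2(f)\ \ge\ 1-o(1).\ }
$$
The radii $1$ and $2$ cannot be lowered. On every block task, a linear threshold function of
local features, attacked at radius $\eps$, has loss polynomially related to the best
possible loss at radius $3\eps$ (Theorem~\ref{thm:vote}).

\begin{remark}
Some assumption is unavoidable. An optimal robust classifier comes from a minimum-weight
vertex cover in the bipartite graph of nearby support points. For tasks like ours it can be
computed in exponential time from a short description of the task. An unconditional
superpolynomial lower bound would therefore prove $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$.
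Our blocks have a large constant size. We do not know what happens for blocks of size two,
or for two Markov chains in the same coordinate order.
\end{remark}

\subsection{Related Work}

Tsipras et al.\ \cite{tsipras} exhibit a tradeoff that binds every classifier. We study
tasks with no such inherent tradeoff, as in \cite{nakkiran}. The closest results are the
following. Bubeck, Lee, Price and Razenshteyn \cite{blpr} take one class to be the output of
a pseudorandom generator. Degwekar, Nakkiran and Vaikuntanathan \cite{dnv} rule out
efficient robust classifiers using encoded average-case hard functions. They also give
efficiently samplable examples under cryptographic assumptions, including the hardness of
decoding random linear codes with preprocessing. Li et al.\ \cite{li} prove exponential
lower bounds on network size for linearly separable data, by a counting argument over
labelings of a grid. In all these tasks, the hardness is carried by global structure within a
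class. We know of no earlier superpolynomial circuit lower bound in which both classes are
products of bounded blocks.

When the two classes have the same blocks, the problem belongs to classical robust testing,
where the least favorable pairs of Huber and Strassen \cite{hs} lead to tests that add up
per-block scores. The link between optimal adversarial loss and couplings is due to
\cite{bcm,pj}. Transport distances between succinctly described distributions can be hard
to compute \cite{cc,tskn}. Such results concern finding a number from the description of a
task. They do not bound the size of a classifier, which may have the whole task, and any
advice about it, built in.

We borrow several tools. Our tables resemble the OR-proofs of \cite{cds}, and we replicate
variables along expanders as in \cite{py}. The game in Construction B is in the spirit of
hidden-bits proofs \cite{fls}. It uses fixed random shifts as in Dwork and Naor \cite{dn},
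and Nisan--Wigderson designs \cite{nw} to cope with an inefficient prover, an idea of Ball,
Dachman-Soled and Kulkarni \cite{bdk}.

\subsection{Overview of Our Constructions}

{\bf The encoding.}
Each class owns many independent random bits, and each bit controls one block. The bits
that a class owns satisfy no relation at all. The constraints appear only when we ask
whether a sample of one class is \emph{close} to a sample of the other.

The basic test is a small table of coordinates. One class generates its rows independently,
and a row becomes a wildcard when a certain literal is true. The other class imposes a parity
condition on the columns. The two versions of the table can be made to match if some row is a
wildcard, and otherwise they rarely match. So a table tests a clause. We let each variable be
the XOR of two bits, one from each class. Then two typical samples can be close only if their
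bits combine into a satisfying assignment of a formula of our choice.

\medskip
{\bf Construction A.}
Take disjoint $\mathsf{NP}$ sets $L_+,L_-$, and encode the unsatisfiable statement
``$u\in L_+$ and $u\in L_-$''. Typical samples of the two classes are then far apart, so a
robust classifier exists. But an adversary can pick \emph{any} $u\in L_y$ and use a witness to
move a sample of class $y$ to a random point $Z_u$. The law of $Z_u$ depends on neither the
witness nor $y$, and is easy to sample from $u$ alone. A robust classifier must therefore
tell $L_+$ from $L_-$.

\medskip
{\bf Construction B.}
Hiding the witness costs the adversary half of the attainable radius. To go lower we hide
nothing, and encode a version of the Monty Hall game. There are many pairs of doors, and each
door hides a goat with probability about $1/2$. Two players each pick one door from every
pair. They may agree on a door only by opening the other one and showing a goat.

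If both players' picks are individually random, they can agree on only about a quarter of the
pairs. If one picks at random and the other responds, they agree on about half. To tell
\emph{which} player was random, one must see behind closed doors. In our task, the random
player is the true class, and the responding player is the adversary.

\section{Formal Constructions}

We state the constructions and results here, and prove them in the Appendix.
All distances are in $\ell_\infty$.

\begin{definition}[Losses]
A task is a pair of finitely supported distributions $P_+,P_-$ on $\R^n$, one for each of the
equally likely labels $y=\pm1$. For $f:\R^n\to\{\pm1\}$, let
$$
\Err_y(f,\eps):=\Pr_{x\sim P_y}\big[\exists z:\ \|z-x\|_\infty\le\eps,\ f(z)\ne y\big],
\qquad
\Adv_\eps(f):=\tfrac12\big(\Err_+(f,\eps)+\Err_-(f,\eps)\big).
$$
Put $\Std(f):=\Adv_0(f)$ and $\OPT_\eps:=\min_f\Adv_\eps(f)$.
\end{definition}

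\begin{definition}[Block Task]
A task is a \emph{$(k,\tau)$-block task} if each $P_y$ is a product over a partition $\cB_y$ of
$[n]$ into sets of size at most $k$, and every atom of every factor has probability at
least $\tau$.
\end{definition}

Construction 1 of \cite{nakkiran} is a $(1,0.49)$-block task. Our attacks only produce points
of $\{-4,\dots,4\}^n$. We say that a classifier has \emph{size $s$} if its restriction to these
points is computed by a Boolean circuit of size $s$. All constants hidden by $O(\cdot)$ and
$\Omega(\cdot)$ are universal, and size parameters are assumed sufficiently large.

\subsection{Encoding a Formula}

A \emph{formula} is a CNF with at most $3$ literals per clause and at most $100$ occurrences per
variable. The usual gate-by-gate translation turns a nondeterministic circuit of size $S$ into
a formula of size $O(S)$. We use the standard fact that there is a constant $d$ such that,
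for every $N$, some $d$-regular multigraph on $[N]$ has at least $|U|$ edges leaving each set $U$
with $|U|\le N/2$. (Take parallel edges in \cite[Lemma 2.1]{dinur}.) Let $h$ be a large
constant, fixed in Lemma~\ref{lem:sep}.

\begin{definition}[Encoding]\label{def:enc}
Let $\Phi$ be a formula with $M$ variables and clauses in total. Let $N$ be an integer and
$\theta\in\{2,4\}$. Optionally, $2N$ distinct variables $\sigma^y_j$ ($y=\pm$, $j\in[N]$) of $\Phi$
are designated as \emph{linked}. Below, a bit with superscript $y$ is \emph{owned} by class $y$.

\emph{Constraints.}
For each variable $v$ and $i\in[N]$, create two \emph{shares} $v_i^+,v_i^-$, and call
$v_i:=v_i^+\oplus v_i^-$ the $i$-th \emph{copy} of $v$. Impose:
\begin{enumerate}
\item[(a)] $v_i=v_j$, for each variable $v$ and each edge $ij$ of the expander;
\item[(b)] each clause of $\Phi$ on the $i$-th copies, for each $i\in[N]$;
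\item[(c)] for each linked variable $\sigma^y_j$, that its first copy equals a new \emph{link bit}
$b_j^y$.
\end{enumerate}

\emph{Stars.}
Each constraint involves at most $6$ bits. Write it as a conjunction of at most $64$ clauses on
these bits. Write each such clause as $K=K_+\vee K_-$, where $K_y$ collects the literals owned
by $y$. Create two \emph{auxiliary bits} $a^+,a^-$ for $K$, and four clauses called \emph{stars}:
$$
K_+\vee a^+\vee\underline{a^-},\qquad
K_+\vee\neg a^+\vee\underline{\neg a^-},\qquad
K_-\vee a^-\vee\underline{\neg a^+},\qquad
K_-\vee\neg a^-\vee\underline{a^+}.
$$
The first two say $K_+\vee(a^+\ne a^-)$, and the last two say $K_-\vee(a^+=a^-)$. Together they
imply $K$. The underlined literal is the \emph{head} and the others form the \emph{body}. One
class owns the head, and the other owns the whole body.

\emph{Tables.}
Each star gets a table of coordinates, with $h$ columns and one row per body literal. To sample
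$P_y$, draw the bits owned by $y$ uniformly, and then fill in the tables independently:
\begin{itemize}
\item If $y$ owns the body, each row is zero if its literal is true, and is otherwise uniform in
$\{\pm4\}^h$, independently of the other rows.
\item If $y$ owns the head, the table is uniform over $\pm\theta$ entries, conditioned on every
column having positive product if the head is false.
\end{itemize}
Finally, double the dimension by appending coordinates that all equal $y$.
\end{definition}

Under $P_y$, each bit owned by $y$ controls one block. This block consists of the rows of the
bit's body literals and the tables of which it is the head. Each bit occurs in $O(1)$ stars,
so we have a $(k,2^{-k-1})$-block task for a universal constant $k$, in dimension $n=O(MN)$.

The appended coordinates are a fragile feature, as in \cite{nakkiran}. The sign of their sum is
a linear classifier with standard loss $0$. By Hoeffding's inequality, its loss under uniform
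$\ell_\infty$ noise of any radius up to $4$ is $\exp(-\Omega(n))$. This holds for both
constructions below.

\subsection{Construction A}

\begin{definition}[Construction A]
Let $L_+,L_-\subseteq\{0,1\}^m$ be disjoint sets, each accepted by a nondeterministic circuit of
size $S\ge m$. Let $\Phi_y(u,w_y)$ be the formula of the circuit for $L_y$, where $u$ is the input
and $w_+,w_-$ are disjoint sets of variables. Encode $\Phi_+\wedge\Phi_-$ with $N=S$,
$\theta=4$, and no linked variables.
\end{definition}

\begin{theorem}\label{thm:A}
Construction A is a block task of dimension $n=O(S^2)$ with the following properties.
\begin{enumerate}
\item Some classifier $f^*$ has $\Adv_\eps(f^*)\le\exp(-\Omega(S))$ for all $\eps<4$.
\item If a classifier of size $s$ has $\Adv_2\le\frac12-\eta$, then some circuit of size
$O(m(s+n)/\eta^2)$ accepts all of $L_+$ and rejects all of $L_-$.
\end{enumerate}
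\end{theorem}

Disjoint $\mathsf{NP}$ pairs were studied by Grollmann and Selman \cite{gs}. A pair that no
polynomial-size circuits separate exists if, for example,
$\mathsf{NP}\cap\mathsf{coNP}\not\subseteq\mathsf{P/poly}$.

\begin{corollary}[Universality]\label{cor}
Let $D_0$ be any task on integer vectors whose classes are sampled by circuits of size $S$.
Suppose it has $\OPT_{\eps_0}=0$ for an integer $\eps_0\le2^S$. There is a block task of dimension
$\mathrm{poly}(S)$, with $\OPT_\eps\le\exp(-\Omega(S))$ for all $\eps<4$, for which the following
holds. If it has a classifier of size $s$ with $\Adv_2\le\frac12-\eta$, then $D_0$ has a
classifier with $\Adv_{\eps_0}=0$ that rounds its input and applies a circuit of size
$\mathrm{poly}(S,s,1/\eta)$.
\end{corollary}

\subsection{Construction B}

Call $g:\{0,1\}^m\to\{0,1\}$ \emph{$(s,\delta)$-unpredictable} if every circuit of size $s$ agrees
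with $g$ on at most a $\frac12+\delta$ fraction of inputs. We assume that $\delta\le0.01$, and that
$g^{-1}(1)$ is accepted by a nondeterministic circuit of size $S\ge m$. Given a one-way
permutation secure against polynomial-size circuits, the Goldreich--Levin predicate \cite{gl}
is such a function, with $S=\mathrm{poly}(m)$, and with $\delta$ negligible for every polynomial $s$.

\begin{definition}[Construction B]\label{def:B}
Let $N=CS^2$ for a large constant $C$. Choose a prime $q\in[\sqrt{2N},3\sqrt N]$, and let
$\ell=mq$, so that $q\ge m$ and $\ell\le10^{-4}N$. Identify $[\ell]$ with $[m]\times\mathbb{F}_q$. The graphs
of affine functions on $[m]\subseteq\mathbb{F}_q$ give $2N$ sets $I_{j,c}\subseteq[\ell]$, for
$j\in[N]$ and $c\in\{0,1\}$. They have size $m$, and any two share at most one point.

A \emph{seed} $R\in\{0,1\}^\ell$ determines the \emph{doors}
$r_{j,c}:=R|_{I_{j,c}}\oplus\rho_{j,c}$. A door $r$ hides a \emph{goat} if $g(r)=1$. The shifts
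$\rho_{j,c}\in\{0,1\}^m$ are fixed so that
\begin{equation}\label{eq:rho}
\text{for every seed, there are at least $0.96N$ goats, and at most $0.28N$ pairs with two goats.}
\end{equation}
(We check in the Appendix that such shifts exist.)

A \emph{transcript} is a seed together with a \emph{move} $(\sigma_j^+,\sigma_j^-,w_j)$ for each
$j\in[N]$, where $\sigma_j^\pm\in\{0,1\}$. It is \emph{valid} if $\sigma_j^+=\sigma_j^-$ for at least
$0.4N$ indices $j$, and for every $j$ with $\sigma_j^+=\sigma_j^-=c$, the string $w_j$ witnesses
$g(r_{j,1-c})=1$. Let $\Phi$ be the formula, of size $O(NS)$, of a circuit that checks validity.
Encode $\Phi$ with $\theta=2$ and with the variables $\sigma_j^y$ linked.
\end{definition}

\begin{theorem}[Hardness and Tradeoff]\label{thm:B}
Construction B is a block task of dimension $n=O(S^5)$ with the following properties,
where $\zeta:=2N\delta+\exp(-\Omega(N))$.
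\begin{enumerate}
\item Some classifier $f^*$ has $\Adv_\eps(f^*)\le\exp(-\Omega(N))$ for all $\eps<3$.
\item Every classifier $f$ of size at most $s-O(S^5)$ has $\Adv_1(f)\ge(1-\zeta)/2$.
\item Every such classifier has $\Std(f)+\Adv_2(f)\ge1-\zeta$.
\end{enumerate}
\end{theorem}

If $s$ and $1/\delta$ are $2^{m^{\Omega(1)}}$ and $S=\mathrm{poly}(m)$, the lower bounds hold up to
size $2^{n^{\Omega(1)}}$.

\subsection{When Simple Classifiers Suffice}

A \emph{local vote} is a linear threshold function of at most $2n$ binary features. Each feature
tests whether the coordinates of one block lie in a union of at most $\tau^{-k}$ cubes. This is
the analogue, for block tasks, of rounding and then applying a linear classifier.

\begin{theorem}\label{thm:vote}
For all $k$ and $\tau$ there is a $\gamma>0$ with the following property. For every
$(k,\tau)$-block task and all $0\le\lambda\le2\eps$, some local vote $f$ has
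$$
\max\big\{\Err_+(f,\lambda),\ \Err_-(f,2\eps-\lambda)\big\}\ \le\ \mu:=(4\,\OPT_{3\eps})^\gamma .
$$
In particular, $\lambda=\eps$ gives $\Adv_\eps(f)\le\mu$, and $\lambda=2\eps$ gives
$\Std(f)+\Adv_{2\eps}(f)\le\frac12+\frac32\mu$.
\end{theorem}

So on Construction B, the best adversarial loss of a small circuit is $\exp(-\Omega(N))$ for all
$\eps<1$, and jumps to $\frac12-o(1)$ at $\eps=1$. The best sum of the two losses is at most
$\frac12+o(1)$ for all $\eps<2$, and jumps to $1-o(1)$ at $\eps=2$. Unrestricted classifiers keep
both losses negligible for all $\eps<3$.

\appendix
\section{Proofs}

We first prove two lemmas about Definition~\ref{def:enc}. One builds nearby samples from an
assignment, and the other recovers an assignment from nearby samples.

Given values $\xi$ for all the bits of both classes, draw \emph{sign tables} $H$ independently, one
per star. Each is uniform over $\pm1$ entries, conditioned on all column products being $+1$ if
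the head is false. Define $x^y\in\R^n$ as follows. Where $y$ owns the head, use $\theta H$. Where
$y$ owns the body, use $4H$, with the rows of true literals set to zero. Append the
coordinates equal to $y$.

\begin{lemma}[Sampling]\label{lem:samp}
If $\xi$ satisfies every star whose body is owned by $y$, then $x^y$ has the law of $P_y$
conditioned on the bits of $y$ taking their values in $\xi$.
\end{lemma}

\begin{proof}
The tables are independent, and those where $y$ owns the head have the right law by definition.
Suppose $y$ owns the body. If the head is true, the rows of $H$ are independent and uniform. If
the head is false, some body literal is true and its row is erased. Under the parity conditions,
any proper subset of the rows is still independent and uniform.
\end{proof}

We will obtain $\xi$ by \emph{sharing} an assignment $\omega$ to the variables of $\Phi$, which need
not satisfy $\Phi$. Set $b_j^y=\omega(\sigma_j^y)$. Draw each pair of shares uniformly subject to
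$v_i^+\oplus v_i^-=\omega(v)$. Then draw each pair of auxiliary bits uniformly subject to
$a^+\oplus a^-=e_K$, where $e_K$ is given by one of two rules:
\begin{itemize}
\item \emph{Rule $-$:} $e_K=\1\{K_-\text{ is true}\}$. The stars with body owned by $-$ always
hold. Those with body owned by $+$ hold if $K$ does.
\item \emph{Rule $+$:} $e_K=\1\{K_+\text{ is false}\}$. The stars with body owned by $+$ always
hold. Those with body owned by $-$ hold if $K$ does.
\end{itemize}
Under either rule, the shares and auxiliary bits of any one class are independent and uniform.
Constraints (a) and (c) always hold, and a constraint (b) holds if $\omega$ satisfies its clause.
Given $\omega$, a circuit of size $O(n)$ with fair coins can sample $\xi$, $H$ and $x^\pm$.

An \emph{outcome} of class $y$ consists of its bits together with its sample.

\begin{lemma}[Separation]\label{lem:sep}
For a large enough constant $h$, each class has a set of \emph{tidy} outcomes, of probability
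$1-O(M)\exp(-\Omega(N))$, with the following property. If the samples of two tidy outcomes, one
from each class, are at distance less than $4+\theta$, then $\Phi$ has a satisfying assignment
$\omega$. Moreover, $\omega(\sigma_j^y)\ne b_j^y$ for at most $N/50$ linked variables.
\end{lemma}

\begin{proof}
In an outcome of class $y$, say that a table with body owned by $y$ \emph{leaks} if all its
column products are strictly positive. Say that a constraint \emph{fails for $y$} if one of its
tables leaks. Given the bits of $y$, each table leaks with probability at most $2^{-h}$. So the
constraints fail independently, each with probability at most $p:=128\cdot2^{-h}$.

Call a linked variable \emph{exposed for $y$} if one of two things happens. Either its
constraint (c) fails, or there is a connected set $U\ni1$ in the expander, with $|U|\le N/2$,
such that at least half of this variable's constraints (a) on edges leaving $U$ fail. There are at
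most $d^{2t}$ connected sets $U\ni1$ of size $t$, and each has between $t$ and $dt$ leaving edges.
So the probability of exposure is at most
$$
p+\sum_{t\ge1}d^{2t}\,2^{dt}\,p^{t/2}.
$$
Choose $h$ so that this quantity and $pd$ are both at most $1/400$. Given the bits, different
variables are exposed independently. Call the outcome tidy if:
\begin{itemize}
\item for each variable of $\Phi$, at most $N/200$ of its constraints (a) fail;
\item for each clause of $\Phi$, at most $N/200$ of its constraints (b) fail;
\item at most $N/100$ linked variables are exposed.
\end{itemize}
Each count is a sum of $O(N)$ conditionally independent indicators, with mean at most half its
limit. Hoeffding's inequality and a union bound give the stated probability.

Now take two tidy outcomes at distance less than $4+\theta$, and give each bit the value drawn by
its owner. Suppose a star is false. The body's owner then has a table with entries $\pm4$, and
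the head's owner has a table with entries $\pm\theta$ and positive column products. By the bound
on the distance, their signs agree, so the first table leaks. Hence every violated constraint
fails for at least one class.

Let $\omega(v)$ be the majority value of the copies of $v$. Every edge leaving the set of minority
copies is violated. By expansion, there are at most $N/100$ minority copies. For a clause of
$\Phi$, at most $3N/100$ indices $i$ involve a minority copy, and at most $N/100$ violate the
clause. Any remaining index shows that $\omega$ satisfies it.

Finally, suppose $\omega(\sigma_j^y)\ne b_j^y$. Then either constraint (c) is violated, or the first
copy is in the minority. In the second case, let $U$ be its connected component among the
minority copies. All edges leaving $U$ are violated, so at least half of them fail for one of
the classes. In both cases the variable is exposed for some class, and there are at most $N/50$
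such variables.
\end{proof}

We also use the following observation. If $G_+,G_-\subseteq\R^n$ are at distance at least $2r$,
then the classifier that outputs $+1$ exactly when $\dist(z,G_+)<r$ satisfies
\begin{equation}\label{eq:near}
\Err_y(f,\eps)\le1-P_y(G_y)\qquad\text{for all }\eps<r\text{ and }y=\pm.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
For property (1), let $G_y$ be the set of samples of tidy outcomes of class $y$. The formula is
unsatisfiable, because $L_+\cap L_-=\emptyset$. By Lemma~\ref{lem:sep},
$\dist(G_+,G_-)\ge8$. Apply \eqref{eq:near} with $r=4$.

For property (2), share an assignment $\omega=(u,w_+,w_-)$ as follows. Use Rule $-$ for the
constraints that come from the clauses of $\Phi_+$ and from the variables $u,w_+$. Use Rule $+$
for those that come from the clauses of $\Phi_-$ and from the variables $w_-$. Let $Z$ be the
point that equals $2H$ on the tables and $0$ on the appended coordinates. Since $\theta=4$, we have
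$\|Z-x^y\|_\infty\le2$ for both $y$.

\emph{The law of $Z$ depends only on $u$.} The law of $H$ is determined by the auxiliary bits,
because all heads are auxiliary. The law of the auxiliary bits is determined by the values
$e_K$. These values are functions of both shares of $u$, the $-$ shares of $w_+$, and the $+$ shares
of $w_-$. The joint law of those shares does not depend on $w_+$ or $w_-$. So we may write $Z_u$,
and sample it with a circuit of size $O(n)$ by taking $w_+=w_-=0$.

\emph{If $u\in L_y$, then $Z_u$ is a perturbation of $P_y$.} Choose $w_y$ so that $\Phi_y(u,w_y)$
holds. The constraints that use Rule $-y$ are then all satisfied, so their stars hold. For the
constraints that use Rule $y$, the stars with body owned by $y$ hold automatically. The bits
of $y$ are uniform, so $x^y\sim P_y$ by Lemma~\ref{lem:samp}. Therefore
$$
\Pr[f(Z_u)\ne y]\le\Err_y(f,2)\qquad\text{for all }u\in L_y .
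$$

Suppose that $\Err_+(f,2)+\Err_-(f,2)\le1-2\eta$. Then $\Pr[f(Z_u)=+1]$ is at least
$1-\Err_+(f,2)$ on $L_+$, and at most $1-\Err_+(f,2)-2\eta$ on $L_-$. Take $O(m/\eta^2)$ independent
samples, and compare the frequency of $+1$ with the midpoint of these two bounds. This errs with
probability less than $2^{-m}$ on each $u\in L_+\cup L_-$. Some fixed choice of the coins therefore
works for all such $u$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $L_y$ be the set of integer points within distance $\eps_0$ of the support of class $y$ of
$D_0$. These sets are disjoint because $\OPT_{\eps_0}=0$. They have nondeterministic circuits of
size $\mathrm{poly}(S)$, which guess the coins of the sampler. Apply Theorem~\ref{thm:A}. Rounding a
point that is within $\eps_0$ of an integer point keeps it within $\eps_0$ of that point. So rounding
and then separating $L_+$ from $L_-$ has zero adversarial loss on $D_0$.
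\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Constant circuits show that $|\Pr[g=1]-\frac12|\le\delta\le0.01$. For a fixed seed and uniformly
random shifts, the doors are independent and uniform. By Hoeffding's inequality, each of the two
conditions in \eqref{eq:rho} fails with probability at most $\exp(-4\cdot10^{-4}N)$. There are at most
$\exp(10^{-4}N)$ seeds, so suitable shifts exist.

\medskip
\emph{Property (1).}
For a seed $R$, let $J(R)$ be the set of pairs with exactly one goat. For $b\in\{0,1\}^N$, put
$$
\exc_R(b):=\sum_{j\in J(R)}\Big(\1\{g(r_{j,b_j})=0\}-\tfrac12\Big).
$$
Call $b$ \emph{typical} if $\exc_R(b)\le0.01N$ for every $R$. A uniform $b$ is atypical with
probability at most $2^\ell\exp(-2\cdot10^{-4}N)=\exp(-\Omega(N))$. Let $G_y$ be the set of samples of
tidy outcomes of class $y$ whose link bits $b^y$ are typical. By \eqref{eq:near}, it suffices to
show that $\dist(G_+,G_-)\ge6$.

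Suppose not. Lemma~\ref{lem:sep} gives a valid transcript, with some seed $R$, whose picks
$(\sigma^+,\sigma^-)$ differ from a typical pair $(b^+,b^-)$ in at most $0.02N$ places. So
$\exc_R(\sigma^+)+\exc_R(\sigma^-)\le0.04N$.

Consider $j\in J(R)$. If the two picks differ, exactly one of them is the door without a goat, and
$j$ contributes $0$ to this sum. If they agree, the other door has the goat, and $j$ contributes $1$.
So the picks agree on at most $0.04N$ pairs in $J(R)$. They cannot agree on a pair with no goat, and
at most $0.28N$ pairs have two goats. Hence they agree on at most $0.32N$ pairs, which contradicts
validity.

\medskip
\emph{Properties (2) and (3).}
Define a random transcript $T^y$ as follows. The seed is uniform. Independently for each $j$, pick
$\sigma_j^y=c$ uniformly. If door $r_{j,1-c}$ hides a goat, set $\sigma_j^{-y}=c$, and let $w_j$ be the
lexicographically first witness for that door. Otherwise set $\sigma_j^{-y}=1-c$ and $w_j=0$. We call
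this \emph{strategy $y$} for pair $j$. Given the seed, the expected number of agreements is half the
number of goats, which is at least $0.48N$. So $T^y$ is valid with probability $1-\exp(-\Omega(N))$.

Given a valid transcript $T$, compute the corresponding satisfying assignment of $\Phi$ and share it,
using Rule $-$ throughout. All stars hold. By Lemma~\ref{lem:samp}, for both $y$, the point $x^y$ has the
law of $P_y$ conditioned on $b^y=\sigma^y$. Since $\theta=2$, we have $\|x^+-x^-\|_\infty=2$.

Fix $\lambda\in\{0,1,2\}$, and let $z=x^++\frac\lambda2(x^--x^+)$. This is an integer point at distance
$\lambda$ from $x^+$ and $2-\lambda$ from $x^-$. Let $D(T)=1$ if $T$ is valid and $f(z)=+1$, and let $D(T)=0$
otherwise. Then $D$ is a randomized circuit whose size exceeds that of $f$ by $O(S^5)$. In $T^y$ the string
$\sigma^y$ is uniform, so
$$
\Err_+(f,\lambda)\ge\Pr[T^+\text{ is valid}]-\E D(T^+),
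\qquad
\Err_-(f,2-\lambda)\ge\E D(T^-).
$$
We will show that $|\E D(T^+)-\E D(T^-)|\le2N\delta$. It follows that
$$
\Err_+(f,\lambda)+\Err_-(f,2-\lambda)\ge1-\zeta .
$$
The case $\lambda=1$ is property (2). The average of the cases $\lambda=0$ and $\lambda=2$ is property (3).

Pass from $T^+$ to $T^-$ by switching the strategy of one pair at a time. Consider the step that
switches pair $j$, and write $g_c=g(r_{j,c})$. Given the seed, the two strategies give equal probability to
each move with $\sigma_j^+=\sigma_j^-$. The other two moves have the following probabilities:
$$
\begin{array}{c|cc}
(\sigma_j^+,\sigma_j^-,w_j)&\text{strategy }+&\text{strategy }-\\\hline
(0,1,0)&(1-g_1)/2&(1-g_0)/2\\
(1,0,0)&(1-g_0)/2&(1-g_1)/2
\end{array}
$$
Let $D_{01}$ and $D_{10}$ be the outputs of $D$ when move $j$ is forced to these two values, and the
other pairs follow their current strategies. Up to sign, the step changes $\E D$ by
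\begin{equation}\label{eq:step}
\tfrac12\,\E\Big[\big((g_0-\tfrac12)-(g_1-\tfrac12)\big)\big(D_{01}-D_{10}\big)\Big].
\end{equation}
Expand this into four terms $\pm\frac12\E[(g_c-\frac12)D']$, with $D'\in\{D_{01},D_{10}\}$. In each term, fix all
coins, and all seed bits outside $I_{j,c}$. The door $r=r_{j,c}$ is still uniform. The doors of any other
pair depend on at most two bits of $r$ in total. So that pair's move, including its witness, can be read
from a hard-wired table of size $O(S)$. Thus $D'$ and its negation are computed from $r$ by circuits of size
at most $s$. By unpredictability,
$$
\Big|\E_r\big[(g(r)-\tfrac12)D'(r)\big]\Big|
=\tfrac12\Big|\Pr[D'(r)=g(r)]-\Pr[g(r)=0]\Big|\le\delta .
$$
So \eqref{eq:step} is at most $2\delta$ in absolute value. Summing over the $N$ steps gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
Write $P=P_+$ and $Q=P_-$, and let $P_I,Q_I$ be their marginals on $I\subseteq[n]$. Call two vectors
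\emph{near} if their distance is at most $2\eps$.

Suppose first that no point of $\supp P$ is near a point of $\supp Q$. Output $+1$ exactly when
$\dist(z_B,\supp P_B)\le\lambda$ for every $B\in\cB_+$. This is a local vote, and it tests whether
$\dist(z,\supp P)\le\lambda$. So both of its errors are $0$. From now on, fix near points
$p^*\in\supp P$ and $q^*\in\supp Q$.

Let $d_I$ be the least probability, over couplings of $P_I$ and $Q_I$, that the two vectors are not near.
By max-flow min-cut, there is a set $A_I\subseteq\supp P_I$ with
$$
d_I=P_I(A_I)-Q_I(A_I'),
$$
where $A_I'$ is the set of vectors near some point of $A_I$. Let $\cB$ be the list of all blocks of both
classes, and let $V=\sum_{B\in\cB}d_B^2$. We bound the errors of a local vote from above, and
$\OPT_{3\eps}$ from below, in terms of $V$.

\medskip
\emph{The vote.}
Let $t=\sum_{B\in\cB}d_BP_B(A_B)$. Output $+1$ exactly when
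$$
F(z):=\sum_{B\in\cB}d_B\,\1\{\dist(z_B,A_B)\le\lambda\}\ \ge\ t-V/2 .
$$
If $\|z-x\|_\infty\le\lambda$, then $F(z)\ge\sum_Bd_B\1\{x_B\in A_B\}$, and this sum has mean $t$ under $P$.
If $\|z-x\|_\infty\le2\eps-\lambda$, then $F(z)\le\sum_Bd_B\1\{x_B\in A_B'\}$, and this sum has mean $t-V$
under $Q$.

Resampling one block $B$ of either class changes these sums by at most $c_B$, the sum of $d_B$ and of the
values $d_{B'}$ for the at most $k$ blocks $B'$ of the other class that meet $B$. By Cauchy--Schwarz, the sum of
$c_B^2$ over the blocks of one class is at most $k(k+1)V\le2k^2V$. McDiarmid's inequality now bounds both
errors by
\begin{equation}\label{eq:up}
\exp\big(-V/(4k^2)\big).
\end{equation}

\medskip
\emph{The lower bound.}
A \emph{cell} is a nonempty intersection of a block of $\cB_+$ with a block of $\cB_-$. If a cell $I$ lies
in a block $B$, then $d_I\le d_B$. For $B\in\cB_+$, the marginal $Q_B$ is the product of its marginals on the
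cells of $B$, so its atoms have probability at least $\tau^k$.

Call a block \emph{bad} if $d_B\ge\tau^k$. There are at most $V/\tau^{2k}$ bad blocks. If $B\in\cB_+$ is not
bad, every atom of $Q_B$ is near an atom of $P_B$. The symmetric statements hold for $\cB_-$.

We build a random chain $x,\tilde q,\tilde p,x'$ in which consecutive points are near.
\begin{itemize}
\item Independently for each cell $I$, draw $(\tilde p_I,\tilde q_I)$ from an optimal coupling of
$P_I$ and $Q_I$. Replace it by $(p_I^*,q_I^*)$ if the two vectors are not near, or if $I$ lies in a bad block.
\item For each bad $B\in\cB_+$ we have $\tilde q_B=q_B^*$, and we set $x_B=p_B^*$. For each other
$B\in\cB_+$, independently draw $x_B$ from an optimal coupling of $P_B$ and $Q_B$, conditioned on its second
vector being $\tilde q_B$. If $x_B$ is not near $\tilde q_B$, replace it by an atom of $P_B$ that is.
\item Draw $x'$ from $\tilde p$ in the symmetric way, using $\cB_-$.
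\end{itemize}
Then $\|x-x'\|_\infty\le6\eps$ always. The law $\tilde P$ of $x$ is a product over $\cB_+$, and it is supported
in $\supp P$.

Suppose $B\in\cB_+$ meets no bad block. Then the law of $\tilde q_B$ is within total variation distance
$kd_B$ of $Q_B$, and so $\tilde P_B$ is within $(k+1)d_B$ of $P_B$. Hence
$$
\sum_a\frac{\tilde P_B(a)^2}{P_B(a)}
=1+\sum_a\frac{(\tilde P_B(a)-P_B(a))^2}{P_B(a)}
\le1+\frac{4(k+1)^2d_B^2}{\tau}.
$$
At most $kV/\tau^{2k}$ blocks of $\cB_+$ meet a bad block, and for each of them this sum is at most $1/\tau$.
Multiplying over the blocks gives
$$
\sum_a\frac{\tilde P(a)^2}{P(a)}\le e^{\kappa V},
\qquad
\kappa:=\frac{4(k+1)^2}{\tau}+\frac{k\ln(1/\tau)}{\tau^{2k}} .
$$
The same bound holds for the law $\tilde Q$ of $x'$ relative to $Q$.

Now take any classifier. Let $E_y$ be the set of points within distance $3\eps$ of a point that it does not
label $y$. The midpoint of $x$ and $x'$ shows that $x\in E_+$ or $x'\in E_-$. So
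$\tilde P(E_+)+\tilde Q(E_-)\ge1$. By Cauchy--Schwarz,
$$
\tfrac12\big(P(E_+)+Q(E_-)\big)
\ \ge\ \tfrac12e^{-\kappa V}\big(\tilde P(E_+)^2+\tilde Q(E_-)^2\big)
\ \ge\ \tfrac14e^{-\kappa V}.
$$
Thus $4\,\OPT_{3\eps}\ge e^{-\kappa V}$. Together with \eqref{eq:up}, this proves the theorem with
$\gamma=1/(4k^2\kappa)$.
\end{proof}

\end{document}
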